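# A ONE-ROW PROOF OF BALAS'S SHARP BOUND ON THE RATIO OF INTEGER TO FRACTIONAL COVERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas proved that in a feasible unweighted set covering problem with at most $n$ variables, the integer optimum is at most $B(n)=\frac1n\lfloor\frac{n+1}{2}\rfloor\lceil\frac{n+1}{2}\rceil$ times the fractional optimum, and that this factor is attained for every $n$. We derive the bound from a single constraint, one that is missed by the largest components of a fractional cover. The same inequality gives the exact minimum of the fractional optimum for each value of the integer optimum. The proof needs neither linear programming duality nor a reduction to the extremal matrix.

---

Let $A$ be a 0-1 matrix with at least one row and with no zero row, and let $e$ denote a vector of ones of the appropriate length. The unweighted set covering problem and its linear relaxation are

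$$\text{(C)}\qquad z_C(A)=\min\{ex \mid Ax\ge e,\ x \text{ binary}\},$$

$$\text{(F)}\qquad z_F(A)=\min\{ex \mid Ax\ge e,\ x\ge 0\}.$$

We identify a feasible solution of (C) with a set of columns and call it a *cover*. Thus a cover contains a 1 of every row. A feasible solution of (F) is a *fractional cover*.

The classical estimates for these problems depend on the largest column sum $d$ of $A$. The analysis of the greedy heuristic by Johnson [7] and Lovász [8] yields

$$\frac{z_C(A)}{z_F(A)}\le 1+\frac12+\dots+\frac1d\le 1+\ln d, \tag{1}$$

and Chvátal [5] extended this to positive costs. For $d\le 3$, Berger and Holzman [3] recently showed that the sharp bound in the unweighted case is $3/2$.

Balas [1, 2] found the sharp bound in terms of the number of columns. His proof in [1] first solves (F) for a particular matrix $A^*$. To do so, it selects a nonsingular square submatrix with constant column sums and builds a dual solution from it. It then shows that no other matrix is worse, by matching every row of $A^*$ with a row of a supposed counterexample. The abstract of the journal version [2] also announces a heuristic that meets the bound.

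In this note both stages are replaced by one inequality, obtained from one row of the given matrix. Since the inequality holds for every matrix, it also certifies the fractional optimum of $A^*$. No dual solution, submatrix or comparison of matrices is then required.

Theorems 1 and 2 below, the matrix $A^*$, and the observation that too few columns must miss some row all come from [1]. Keeping the large components of a fractional cover is a standard rounding device; see Hochbaum [6] and, for rounding methods in general, Bertsimas and Vohra [4]. Our comparison of proofs refers to [1]. We have not had the full texts of [2] and [4], and cannot exclude that a similar argument occurs there. None of these works is used in the proofs.

Write $\mathcal A^n$ for the class of matrices as above with at most $n$ columns, and $\mathcal A^n(p)$ for those among them with $z_C(A)=p$. Appending zero columns changes neither optimum, so we may always take the number of columns to be exactly $n$.

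**Theorem 1.** *Let $1\le p\le n$ be integers, and put $k=n+1-p$. Then*

$$\min_{A\in\mathcal A^n(p)} z_F(A)=\frac nk .$$

*The minimum is attained by the matrix $A^*$ whose rows are all the 0-1 vectors of length $n$ with exactly $k$ ones.*

**Proof.** Let $x$ be a fractional cover of $A\in\mathcal A^n(p)$, and number the columns so that $x_1\le\dots\le x_n$. The last $p-1$ columns are not a cover, so some row has all its ones in the first $k$ columns. The constraint of that row gives

$$1\ \le\ x_1+\dots+x_k\ \le\ \frac kn\,(x_1+\dots+x_n), \tag{2}$$

where the second inequality holds because the $k$ smallest components have at most the average size. Hence $z_F(A)\ge n/k$.

A set of columns covers $A^*$ exactly when it omits fewer than $k$ columns, so $z_C(A^*)=n-k+1=p$. The vector $(1/k,\dots,1/k)$ is a fractional cover of $A^*$ with value $n/k$. ∎

**Theorem 2.** *For every $n\ge1$,*

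$$\max_{A\in\mathcal A^n}\frac{z_C(A)}{z_F(A)}=B(n):=\frac1n\left\lfloor\frac{n+1}{2}\right\rfloor\left\lceil\frac{n+1}{2}\right\rceil .$$

**Proof.** By Theorem 1, the largest ratio on $\mathcal A^n(p)$ is $pk/n$, where $p+k=n+1$. The product of two integers with a fixed sum is largest when they differ by at most 1. ∎

This completes the proof of the bound and of its sharpness. In particular, $A^*$ with $k=\lfloor (n+1)/2\rfloor$ attains $B(n)$.

The argument is also a rounding procedure. Given any fractional cover $x$, select columns in order of nonincreasing $x_j$ until they form a cover, and let $p$ be the number selected. The first $p-1$ selected columns are not a cover, which is all that (2) requires. With $k=n+1-p$, we obtain $p\le (pk/n)\,ex\le B(n)\,ex$.

We close with the comparison between $B(n)$ and the bound (1), which is a secondary topic of [1] and plays no part in the proofs above. For the extremal matrix with $k=\lfloor (n+1)/2\rfloor$, every column sum equals

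$$d^*=\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$

Put $R(n)=(1+\ln d^*)/B(n)$. Theorem 3 of [1] uses Stirling's formula to assert that $R(n)>4\frac{n-1}{n+1}\ln\frac{2(n-1)}{n}$ for $n\ge2$. As printed, this fails at $n=20$: there $d^*=92378$ and $B(20)=5.5$, so the left side is about $2.26$ and the right side about $2.32$. The limiting constant in [1] and the comparison stated in its abstract are nevertheless correct, and both follow without Stirling's formula.

**Theorem 3.** *(a) $R(n)\to4\ln2$ as $n\to\infty$.*

*(b) For every $n\ge20$, some matrix in $\mathcal A^n$ with distinct rows has a largest column sum $d$ satisfying $B(n)<\frac25(1+\ln d)$.*

**Proof.** From the definition of $B(n)$,

$$\frac n4+\frac12\ \le\ B(n)\ \le\ \frac n4+\frac12+\frac1{4n}. \tag{3}$$

(a) The number $d^*$ is the largest of $n$ binomial coefficients whose sum is $2^{n-1}$. Hence $2^{n-1}/n\le d^*\le 2^{n-1}$, so $(\ln d^*)/n\to\ln2$. By (3), $B(n)/n\to1/4$.

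(b) Take all nonzero 0-1 vectors of length $n$ as rows, so that $d=2^{n-1}$. From $\ln2>0.69$ and (3),

$$1+\ln d-\tfrac52B(n)\ >\ 0.065\,n-0.94-\frac{0.625}{n},$$

and the right side is positive for $n\ge20$. ∎

Part (b) compares only the two upper bounds; the matrix used in its proof is not extremal for Theorem 2.
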